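\documentclass{amsart}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\newcommand{\e}{\mathrm{e}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ur}{\mathbf{u}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cA}{\mathcal{A}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{algorithm}{Algorithm}
\numberwithin{equation}{section}

\title[Gaussian interpolation with few guard digits]{Interpolation with isotropic and anisotropic Gaussians using polylogarithmically many guard digits}
\author{Claude}
\date{Autonomous unpublished manuscript}

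\begin{document}

\begin{abstract}
Stabilization algorithms for Gaussian interpolation remove the ill-conditioning caused by a small shape parameter, but the matrices they invert can still be exponentially ill-conditioned in the polynomial degree. We propose an algorithm that provably avoids both effects. It accepts arbitrary distinct nodes and any invertible shape matrix, on a fixed domain in $\R^d$ with given polynomial norming meshes. Such meshes exist for all bounded Lipschitz domains. Consider $N$ nodes and a shape matrix $\eps E_0$ with $E_0$ fixed and $0<\eps\le1$, and let $\kappa$ be the basis-independent condition number defined below. For a tolerance $\exp(-N^{1/d})\le\eta\le1/\kappa$, the algorithm computes the cardinal functions with error $\kappa\eta$. Given backward stable dense eigensolvers, it needs $\log_2(1/\eta)+O(\log^2N)$ bits, independently of $\eps$, and $O(N^3\log^2N\log^2(2/\eps))$ operations. At the same cost it selects nodes for which $\kappa$ is polynomial in $N$. The proof uses the Ohsawa--Takegoshi extension theorem.
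\end{abstract}

\maketitle

\section{Introduction}

Gaussian radial basis functions (RBFs) are a standard tool for interpolating scattered data. For smooth data they tend to work best when they are wide compared with the node spacing, and then the collocation matrix is nearly singular. For a large number $N$ of nodes in a bounded subset of $\R^d$ and a shape parameter $\eps\le1$, the logarithm of its condition number is at least of order $N^{1/d}\log(N/\eps)$. Karvonen \& Oates \cite{KO} count this ill-conditioning among the main reasons to avoid the Gaussian kernel.

Stabilization algorithms, such as the HermiteGF-QR method of Kormann, Lasser \& Yurova \cite{KLY}, take the powers of $\eps$ out of the linear algebra. This addresses the limit $\eps\to0$ for fixed $N$, but leaves the dependence on $N$. For every choice of its parameters, HermiteGF-QR inverts a Vandermonde-type matrix whose condition number grows at least like $\exp(cN^{1/d})$, see Remark~\ref{rem:hgf}. The outlook of \cite{KLY} names this inversion as a place where stability might be improved. The underlying question is whether the Gaussian interpolant can be computed at nearly the cost of one dense linear solve, losing nearly no more digits than the interpolation problem itself dictates.

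\subsection{The new stabilization approach}
We answer this question affirmatively, up to logarithmic factors. We fix a domain with polynomial norming meshes and measure the conditioning of the problem by
\[
\kappa=(\text{Lebesgue constant})^2+\frac{(\text{maximum of the power function})^2}{\text{smallest eigenvalue of the collocation matrix}} .
\]
For a shape matrix $E$ with condition number $\chi$ and a tolerance $\eta\le1/\kappa$, let
\[
n\asymp N^{1/d}\log(2\chi)+\|E\|^2+\log(1/\eta).
\]
In the standard model of floating-point arithmetic with backward stable eigensolvers, our algorithm computes the cardinal functions with error $\kappa\eta$ using
\[
\log_2(\chi/\eta)+O(\log^2n)\quad\text{bits}.
\]
It takes $n^{3d}$ operations, up to factors logarithmic in $n$ and $\|E^{-1}\|$ (Theorem~\ref{thm:main}). The number of guard digits does not grow in the flat limit. If the nodes are ours to choose, the same computation provides nodes with $\kappa\le n^{O(1)}$ (Theorem~\ref{thm:nodes}).

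A well-conditioned polynomial basis on the domain does not by itself solve the problem. The Gaussian interpolant minimizes the native space norm, and this norm differs exponentially from the norm on the domain even within one polynomial degree. We therefore treat both norms together, in three steps. First, the cardinal functions form a block of the inverse of a shifted smoothing matrix, whose conditioning is governed by $\kappa$. Second, the native norm can be represented by weighted values at complex points. The smoothing matrix is then obtained from the orthogonal projector onto a space of weighted polynomials, sampled at both real and complex points. Third, this projector is reached in $\log_2n$ steps, each consisting of Hadamard products and eigendecompositions.

In the flat limit the complex points escape to infinity. The main task is to show that the spectral gaps of the third step stay polynomial nevertheless. We achieve this by carrying along a short range of relative weights between the two point sets.

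\subsection{Previous stabilization approaches}
The Contour--Pad\'e method of Fornberg \& Wright \cite{FW} and its successor RBF-RA \cite{WF} use complex shape parameters and are intended for small node sets. The RBF-QR idea is due to Fornberg \& Piret \cite{FP}. It was developed with Chebyshev expansions by Fornberg, Larsson \& Flyer \cite{FLF}, with Mercer expansions by Fasshauer \& McCourt \cite{FM}, and with the Hermite generating function and full shape matrices in \cite{KLY}. A recent survey is \cite{DEGM}. To our knowledge, none of these methods has a rounding error bound on general domains that is subexponential in the degree. Amplification factors with a logarithmic exponent, like ours, are called logarithmically stable by Demmel, Dumitriu \& Holtz \cite{DDH}.

Several of our ingredients have a history. The description of the native space as a Fock space can be found in Steinwart, Hush \& Scovel \cite{SHS}. Barthelm\'e, Amblard, Tremblay \& Usevich \cite{BATU} study smoothing matrices in the flat limit. Building polynomial spaces by alternating multiplication and orthogonalization is the principle of the Arnoldi and Stieltjes procedures \cite{BNT,LN}, which advance one degree at a time. Applying the Ohsawa--Takegoshi theorem \cite{OT,O} to the diagonal of a product is an idea of Demailly, Ein \& Lazarsfeld \cite{DEL}. Finski \cite{Fi} uses extension theorems to compare norms on section rings with those induced by multiplication.

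\subsection{Organization of the paper}
Section~\ref{sec:expansion} fixes the setting, discusses $\kappa$ and truncates the expansion of the Gaussian. Section~\ref{sec:stab} reduces interpolation to the computation of projectors, which Section~\ref{sec:analysis} analyzes. Section~\ref{sec:complete} contains the complete algorithm and the two main theorems. Section~\ref{sec:conclusion} lists limitations and open questions.

\section{Expansion of anisotropic Gaussians}\label{sec:expansion}

In this section we state our assumptions and reduce the kernel to a finite sum. We write $\|\cdot\|$ for Euclidean and spectral norms, and $\lambda_j$ for the $j$-th largest eigenvalue.

\subsection{Interpolation problem}
Let $X=\{x_1,\dots,x_N\}$ be distinct nodes in a compact set $\Omega\subset\R^d$. Let $E\in\R^{d\times d}$ be invertible, $\chi=\|E\|\|E^{-1}\|$, and
\[
\cK(x,y)=\exp(-\|E(x-y)\|^2),\qquad K_X=(\cK(x_i,x_j))_{i,j=1}^N .
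\]
The interpolant of data $f_1,\dots,f_N$ is $s=\sum_jf_j\ell_j$. The cardinal functions $\ell_j$ lie in the span of the $\cK(\cdot,x_i)$ and satisfy $\ell_j(x_i)=\delta_{ij}$.

We call $\Omega$ \emph{admissible} if it lies in the unit ball, has interior points, and comes with sets $Y_m\subset\Omega$, $m\ge2$, such that $\#Y_m\le c_\Omega m^d$ and
\begin{equation}\label{eq:mesh}
\max_\Omega\,(|p|+\|\nabla p\|)\le m^\nu\max_{Y_m}|p|
\end{equation}
for all complex polynomials of total degree at most $m$. After scaling, the closure of every bounded Lipschitz domain is admissible: apply Markov's inequality \cite{W} on interior cones, and take Fekete points for $Y_m$. For finite unions of simplices, mapped Chebyshev grids are an explicit choice; see \cite{CL} for norming meshes in general. We regard the meshes as part of the description of $\Omega$.

The letter $C$ denotes constants that depend only on $d$, $c_\Omega$, $\nu$ and the inradius of $\Omega$. Since $\Omega$ contains a cube, a polynomial $p=\sum p_\alpha x^\alpha$ of total degree at most $m$ satisfies
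\begin{equation}\label{eq:coeff}
\max_\alpha|p_\alpha|\le C^m\max_\Omega|p| .
\end{equation}

We use the standard model of floating-point arithmetic with unit roundoff $\ur$, including square roots and exponentials, without overflow or underflow. Hermitian eigendecompositions and singular value decompositions of order $r$ are counted as $O(r^3)$ operations and assumed to be backward stable \cite{GVL}. This means that the computed factors are within $r^{O(1)}\ur$ of unitary factors that decompose exactly a matrix within relative distance $r^{O(1)}\ur$ of the input.

\subsection{The condition number}
Put $\cK_X(x,y)=\cK(x,y)-\sum_j\ell_j(x)\cK(x_j,y)$, so that $\cK_X(x,x)$ is the squared power function. We define
\begin{equation}\label{eq:kappa}
\Lambda=\max_\Omega\sum_j|\ell_j|,\qquad
\kappa=\Lambda^2+\|K_X^{-1}\|\max_{x\in\Omega}\cK_X(x,x)\ \ge1 .
\end{equation}
The second term is the product of the two quantities in Schaback's uncertainty relation \cite{S}. It can be moderate although $\|K_X^{-1}\|$ is huge.

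To interpret $\kappa$, replace each point evaluation $\delta_{x_j}$ by $\delta_{x_j}+t\omega_j$, both in the interpolation conditions and in the trial functions. Here $\omega_j$ is a signed measure on $\Omega$ of total variation at most one. Let $\kappa_*$ be the supremum of $|\partial_ts(x)|$ at $t=0$, over all such measures, all $x\in\Omega$ and all data with $|f_j|\le1$.

\begin{proposition}[Sensitivity of the interpolant]
We have $\sqrt{\kappa/(3N)}\le\kappa_*\le N\kappa$.
\end{proposition}
\begin{proof}
With $c=K_X^{-1}f$, differentiation of the collocation system gives
\[
\partial_ts(x)=\sum_j\int\big(c_j\cK_X(x,y)-\ell_j(x)s(y)\big)\,d\omega_j(y).
\]
Since $\cK_X$ is positive semidefinite and $\sum|c_j|\le N\|K_X^{-1}\|$, the upper bound follows. The choice $f_j=1$, $\omega_j=\pm\delta_{x_j}$ gives $\kappa_*\ge\Lambda\ge1$. Now take for $f$ the $j$-th unit vector, $\omega_j=\delta_x$, and all other measures zero. This gives $(K_X^{-1})_{jj}\cK_X(x,x)\le\kappa_*+\Lambda^2\le2\kappa_*^2$. Summing over $j$ yields $\kappa\le(2N+1)\kappa_*^2$.
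\end{proof}

\begin{remark}[Conditioning of HermiteGF-QR]\label{rem:hgf}
The method of \cite{KLY} inverts the triangular factor of an $N\times N$ matrix $A=(w_jv_j^\alpha)$, with $\alpha$ in graded order. The weights $w_j>0$ and points $v_j\in\R^d$ depend on its parameters. Let $N\ge\binom{4m+d}{d}$ and $\rho=2/\sqrt{27}$. For real $v$ we have
\[
|v^m(1-v^2)^m|\le\rho^m\max(1,v^{4m}).
\]
Let $c$ be the coefficient vector of this polynomial in the first variable. Then $\|c\|\ge1$ and $\|Ac\|\le2\rho^m\|A\|$. So $A$ has condition number at least $\rho^{-m}/2$, whatever the nodes and parameters. This is the classical ill-conditioning of real Vandermonde matrices \cite{B}.
\end{remark}

\subsection{Principal axes}
A computed singular value decomposition gives $E+\delta E=O_1DO_2^T$ with exactly orthogonal $O_1,O_2$. The matrix $T=D^{-1}O_1^TE$ satisfies $\|Ex\|=\|DTx\|$ and $\|T-O_2^T\|\le C\chi\ur$, which we assume to be at most $1/2$. From now on we use the coordinates $Tx$. They are known up to an error $C\chi\ur$, which we account for in Theorem~\ref{thm:smoother}. In these coordinates $\Omega$ lies in the ball of radius two, and \eqref{eq:mesh} and \eqref{eq:coeff} hold with slightly larger constants.

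Put $a_k=\sqrt2D_{kk}$ and $b=2\max_ka_k$. Then $b\le C\|E\|$ and $\max a_k\le3\chi\min a_k$. We write $az=(a_kz_k)_k$ and define, for $z\in\C^d$,
\[
g(z)=\e^{-\|az\|^2/2},\qquad\varphi_\alpha(z)=g(z)\frac{(az)^\alpha}{\sqrt{\alpha!}} .
\]
The exponential series gives $\sum_\alpha|\varphi_\alpha(z)|^2=1$, and $\cK(x,y)=\sum_\alpha\varphi_\alpha(x)\varphi_\alpha(y)$ for real $x,y$.

\subsection{Cut-off of the expansion}
Given a tolerance $0<\eta\le1$, let $n$ be a power of two with
\begin{equation}\label{eq:n}
n\ge C_0\big(N^{1/d}\log(2\chi)+\|E\|^2+\log(1/\eta)\big).
\end{equation}
The constant $C_0$ depends on the same data as $C$ and is chosen last, sufficiently large. The other constants do not depend on it.

Let $Y$ be a list of $M\le Cn^d$ points of $\Omega$ that contains $Y_{(d+1)n}$. Repetitions are allowed. With $\cA=\{0,\dots,n\}^d$ we set
\[
K_Y=(\cK(y,y'))_{y,y'\in Y},\qquad\Phi=(\varphi_\alpha(y))_{y\in Y,\alpha\in\cA},\qquad K_n=\Phi\Phi^T\le K_Y .
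\]

\begin{lemma}[Truncation estimate]\label{lem:trunc}
Let $n_0=d\lceil N^{1/d}\rceil$ and $\mu=\min(1,b^{2n_0}/n_0!)$. Then
\[
\sum_{\alpha\notin\cA}\varphi_\alpha(x)^2\le\e^{-n}\mu\quad(x\in\Omega),\qquad\lambda_{N+1}(K_n)\ge\e^{-n/4}\mu .
\]
\end{lemma}
\begin{proof}
The sequence $\pi_j=b^{2j}/j!$ is log-concave, so $\mu=\min_{0\le j\le n_0}\pi_j$. With $r=\|ax\|^2\le b^2$, the tail is at most $\e^{-r}\sum_{j>n}r^j/j!\le\pi_{n+1}$. By \eqref{eq:n} we have $n_0\le n/2$ and $2\e^3b^2\le n$. For $j\le n_0$ and $l=n+1-j$ it follows that $\pi_{n+1}/\pi_j\le(\e b^2/l)^l\le\e^{-n}$.

More than $N$ columns of $\Phi$ have $|\alpha|\le n_0$. For $c$ supported on them, \eqref{eq:mesh} and \eqref{eq:coeff} give
\[
\|\Phi c\|^2\ge\e^{-b^2}n^{-C}C^{-n_0}\max_\alpha\frac{c_\alpha^2a^{2\alpha}}{\alpha!}
\ge\e^{-b^2}n^{-C}(C\chi)^{-2n_0}\mu\|c\|^2 .
\]
By \eqref{eq:n} this is at least $\e^{-n/4}\mu\|c\|^2$.
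\end{proof}

\section{Stabilization of the RBF interpolation}\label{sec:stab}

In this section we express the interpolant through orthogonal projectors and give a recursion for them.

\subsection{Cardinal functions from the smoothing matrix}
For a positive semidefinite matrix $K$ and $\sigma>0$, the \emph{smoothing matrix} is
\[
S_\sigma(K)=K(K+\sigma^2\Id)^{-1}.
\]
The resolvent identity and Lemma~\ref{lem:trunc} give
\begin{equation}\label{eq:Strunc}
\|S_\sigma(K_Y)-S_\sigma(K_n)\|\le\sigma^{-2}\tr(K_Y-K_n)\le M\e^{-n}\mu/\sigma^2 .
\end{equation}
We partition $M\times M$ matrices after the first $N$ indices and put $J=\diag(0,\Id_{M-N})$.

\begin{proposition}[Block inverse]\label{prop:block}
Let $K$ be real positive semidefinite. Then $S_\sigma(K)-J$ is invertible if and only if $K_{11}$ is. In this case, with $U=K_{21}K_{11}^{-1}$ and $\Sigma=K_{22}-UK_{12}$,
\begin{equation}\label{eq:block}
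(S_\sigma(K)-J)^{-1}=\begin{pmatrix}\Id+\sigma^2K_{11}^{-1}&U^T\\U&-\Id-\sigma^{-2}\Sigma\end{pmatrix}.
\end{equation}
\end{proposition}
\begin{proof}
We have
\[
(S_\sigma(K)-J)(K+\sigma^2\Id)=\begin{pmatrix}K_{11}&K_{12}\\0&-\sigma^2\Id\end{pmatrix}.
\]
Inverting the right-hand side and multiplying from the left by $K+\sigma^2\Id$ gives \eqref{eq:block}.
\end{proof}

If $Y$ begins with $X$ and $K=K_Y$, then $U=(\ell_j(y))$ holds the values of the cardinal functions at the remaining points. Thus $\sigma$ does not regularize the interpolant. It only affects the conditioning of \eqref{eq:block}.

We record three consequences. The matrix $S_\sigma(K)-J$ has exactly $N$ positive eigenvalues. Its smallest singular value $\gamma(\sigma)$ satisfies
\begin{equation}\label{eq:gamma}
h(\sigma)\le\frac1{\gamma(\sigma)}\le2h(\sigma),\qquad
h(\sigma)=\max\Big(1+\sigma^2\|K_{11}^{-1}\|,\ \|U\|,\ 1+\frac{\|\Sigma\|}{\sigma^2}\Big).
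\end{equation}
Finally, $K-\diag(0,\Sigma)$ has rank $N$, so $\|\Sigma\|\ge\lambda_{N+1}(K)$. Hence
\begin{equation}\label{eq:range}
\gamma(\sigma)\lambda_{N+1}(K)\le\sigma^2\le\lambda_N(K_{11})/\gamma(\sigma).
\end{equation}

\subsection{Complex sampling points}
The matrix $S_\sigma(K_n)=\Phi(\Phi^T\Phi+\sigma^2\Id)^{-1}\Phi^T$ is the upper left block of the orthogonal projector onto
\begin{equation}\label{eq:graph}
\{(\Phi c,\sigma c):c\in\C^{\cA}\}.
\end{equation}
We replace the coefficients $c$ by point values, so that products of functions become entrywise products of vectors. Let
\[
F=\{z\in\C^d:\ a_kz_k\in\tfrac12(\Z+\mathrm i\Z),\ |a_kz_k|\le\sqrt n+1\text{ for all }k\}
\]
and $\Phi_F=(\varphi_\alpha(z))_{z\in F,\alpha\in\cA}$. The set $F$ has at most $Cn^d$ points.

Let $\cQ_m$ be the space of complex polynomials of degree at most $m$ in each variable. From now on $m\in\{1,2,4,\dots,n\}$. For $p\in\cQ_m$ and $A\in\{Y,F\}$ we put
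\[
|p|_A^2=\sum_{z\in A}g(z)^{2m/n}|p(z)|^2 ,
\]
where the level $m$ will be clear from the context. The two point sets live on the length scales $t_k^Y=1$ and $t_k^F=R_k:=\max(1,1/a_k)$.

\begin{lemma}[Local bounds]\label{lem:local}
There is $H=n^C$ with the following properties.
\begin{enumerate}
\item[(a)] Let $A=Y$ and $z\in\Omega$, or $A=F$ and $z\in F$. If $x\in\C^d$ satisfies $|x_k-z_k|\le t_k^A/H$ for all $k$, then $1+|x_k|\le Ht_k^A$ and
\[
g(z)^{m/n}|p(x)|\le H|p|_A\qquad(p\in\cQ_m).
\]
\item[(b)] The matrix $\Phi_F$ has full column rank and singular values in $[1/H,H]$.
\end{enumerate}
\end{lemma}
\begin{proof}
The bound on $|x_k|$ is immediate. For the bound on $p$ it suffices to treat $m=n$. The general case follows by applying this one to $p^{n/m}$, because $|p^{n/m}|_A\le|p|_A^{n/m}$.

\emph{The set $F$.} We claim that
\begin{equation}\label{eq:Fnorming}
\sup_{\C^d}g|p|\le2^d\max_Fg|p|\qquad(p\in\cQ_n).
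\end{equation}
Treating one variable at a time, we may assume $d=1$ and $a=1$. The quotient $r^{-n}\max_{|\zeta|=r}|p|$ is nonincreasing in $r$, so $g|p|$ attains its maximum at a point $|\zeta_0|\le\sqrt n$. Normalize the maximum to one and set
\[
f(\xi)=p(\zeta_0+\xi)\exp(-\xi\bar\zeta_0-|\zeta_0|^2/2).
\]
Then $|f(\xi)|\e^{-|\xi|^2/2}=(g|p|)(\zeta_0+\xi)\le1$, with equality at $\xi=0$. Hence $f'(0)=0$, and the Schwarz lemma gives $|f(\xi)-f(0)|\le3|\xi|^2$ for $|\xi|\le1$. Some point $\zeta_0+\xi\in F$ has $|\xi|^2\le1/8$. There $g|p|\ge\frac58\e^{-1/16}>\frac12$, which proves \eqref{eq:Fnorming}.

We have $a_kR_k\le\sqrt n$. So for $H\ge n^2$ the points in (a) satisfy $g(z)\le Cg(x)$, and (a) follows for $A=F$.

For (b), let $f=\sum_{\cA}c_\alpha\varphi_\alpha$. Then $\sup|f|\le\|c\|$. Cauchy's estimate on the torus $|a_kz_k|^2=\alpha_k$ and Stirling's formula give $|c_\alpha|\le Cn^{d/4}\sup|f|$. Now apply \eqref{eq:Fnorming}.

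\emph{The set $Y$.} Let $\beta(x)=\frac12\sum a_k^2x_k^2$ and $q=\sum_{j<n/2}(-\beta)^j/j!$. On the complex ball of radius three we have $|\beta|\le2b^2$, and \eqref{eq:n} gives $|q\e^\beta-1|\le1/2$. The product $pq$ has total degree at most $(d+1)n$. Iterating \eqref{eq:mesh} and summing the Taylor series at $z$ yields
\[
|(pq)(x)|\le n^C\exp\Big(n^C\sum_k|x_k-z_k|\Big)\max_Y|pq| .
\]
Here $\max_Y|pq|\le2|p|_Y$. If $H$ is a large power of $n$, the exponential is bounded and $g(z)\le C|\e^{-\beta(x)}|\le C|q(x)|$. This proves (a) for $A=Y$.
\end{proof}

In particular, $|\cdot|_Y$ and $|\cdot|_F$ are norms on $\cQ_m$.

\subsection{Recursion for the projectors}
For $j\in\Z$ and $p\in\cQ_m$ define
\[
\iota_{m,j}\,p=\big((g^{m/n}p)|_Y,\ 2^j(g^{m/n}p)|_F\big)\in\C^Y\oplus\C^F .
\]
Let $V_{m,j}$ be the range of $\iota_{m,j}$ and $\Pi_{m,j}$ the orthogonal projector onto it. With $\circ$ denoting the Hadamard product,
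\begin{equation}\label{eq:mult}
\iota_{m,j'}\,p\circ\iota_{m,j''}\,q=\iota_{2m,j'+j''}(pq).
\end{equation}
The matrix $\Theta=\diag(\Id,\Phi_F^+)$, where $\Phi_F^+$ is the pseudoinverse, maps $V_{n,i}$ onto the space \eqref{eq:graph} with $\sigma=2^i$. We set
\[
\Delta=R_1\cdots R_d,\qquad L=\lceil\log_2\Delta\rceil+1 .
\]
For Hermitian $B$, let $\cR_m(B)$ be the spectral projector of its $(m+1)^d$ largest eigenvalues.

\begin{algorithm}[Smoothing matrix for $\sigma=2^i$]\label{alg:smoother}\leavevmode
\begin{enumerate}
\item For $|j-i/n|\le L$, form the matrix $A_j$ with columns $\iota_{1,j}x^\alpha/\max(1,2^jR^\alpha)$, $\alpha\in\{0,1\}^d$. Compute $\Pi_{1,j}=\cR_1(A_jA_j^*)$.
\item For $m=1,2,4,\dots,n/2$ and $|j-2mi/n|\le L$, compute
\begin{equation}\label{eq:square}
B_{2m,j}=\sum_{\substack{j'+j''=j\\|j'-j''|\le L}}\Pi_{m,j'}\circ\Pi_{m,j''},\qquad\Pi_{2m,j}=\cR_{2m}(B_{2m,j}).
\end{equation}
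\item Return the real part of the upper left $M\times M$ block of $\cR_n(\Theta\Pi_{n,i}\Theta^*)$.
\end{enumerate}
\end{algorithm}

The indices $j',j''$ in \eqref{eq:square} lie within $L$ of $mi/n$, so the required projectors are available.

\section{Analysis of the recursion}\label{sec:analysis}

We show that $B_{2m,j}$ has range $V_{2m,j}$ and that its nonzero eigenvalues are not small. This amounts to writing a polynomial of degree $2m$ as a sum of products of polynomials of degree $m$, with little cancellation on $Y$ and on $F$ simultaneously.

\subsection{Factorization of polynomials}
We use the following case of the main theorem of Ohsawa \cite{O}; see \cite{GZ} for the optimal constant. There is an absolute constant $c_*$ with this property. Let $0<\theta\le1$, let $\phi$ be plurisubharmonic on $\C^r\times\C$, and let $f$ be entire on $\C^r$. If the right-hand side below is finite, there is an entire $\tilde f$ with $\tilde f(\cdot,0)=f$ and
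\begin{equation}\label{eq:OT}
\int_{\C^{r+1}}\frac{|\tilde f(w,\xi)|^2\e^{-\phi(w,\xi)}}{(1+|\xi|^2)^{1+\theta}}\le\frac{c_*}\theta\int_{\C^r}|f(w)|^2\e^{-\phi(w,0)} .
\end{equation}
All integrals are with respect to Lebesgue measure.

\begin{lemma}[Extension from the diagonal]\label{lem:factor}
Let $0\ne p\in\cQ_{2m}$ and $0<\theta\le1/4$. There is $P\in\cQ_m\otimes\cQ_m$ with $P(x,x)=p(x)$ and
\begin{equation}\label{eq:factor}
\int_{\C^{2d}}\frac{|P(x,y)|^2}{|p(x)||p(y)|\,\Psi(x,y)^{1+\theta}}\le C\theta^{-2d},
\end{equation}
where $\Psi=\prod_k(1+|x_k-y_k|^2)(1+|x_k|^2)^{1/2}(1+|y_k|^2)^{1/2}$.
\end{lemma}
\begin{proof}
Define plurisubharmonic functions by
\begin{align*}
\phi_0&=\log|p(x)|+\log|p(y)|+\tfrac{1+\theta}2\sum_k\log\big((1+|x_k|^2)(1+|y_k|^2)\big),\\
\phi_l&=\phi_{l-1}+(1+\theta)\log(1+|x_l-y_l|^2),\qquad l=1,\dots,d .
\end{align*}
We use the coordinates $x$ and $\xi=y-x$, and let $Z_l=\{\xi_{l+1}=\dots=\xi_d=0\}$. On the diagonal $Z_0$ the factors $|p|$ cancel, so $\int_{Z_0}|p|^2\e^{-\phi_0}=(\pi/\theta)^d$. For $l=1,\dots,d$ we extend from $Z_{l-1}$ to $Z_l$ by \eqref{eq:OT} with the weight $\phi_{l-1}$. The result is an entire function $P$ with $P(x,x)=p(x)$ that satisfies \eqref{eq:factor}.

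To bound the degree, fix all variables except $x_k$. Apply the mean value inequality to $|P|^2$ on the polydisc with radius $|x_k|/2$ in this variable and radius one in the others. As $x_k\to\infty$, the denominator in \eqref{eq:factor} is $O(|x_k|^{2m+3+3\theta})$ on the polydisc, whose volume is of order $|x_k|^2$. Hence $|P|^2=O(|x_k|^{2m+1+3\theta})$. Since $3\theta<1$, the function $P$ is a polynomial of degree at most $m$ in $x_k$. The same argument applies to $y_k$.
\end{proof}

\subsection{The spectral gap}
The next estimate depends on the ratio $\Delta$ of the two length scales only through its logarithm $L$.

\begin{theorem}[Gap estimate]\label{thm:gap}
For $2m\le n$ and all $j\in\Z$, the matrix $B_{2m,j}$ is positive semidefinite with range $V_{2m,j}$. Its nonzero eigenvalues are at least $(nL)^{-C}$.
\end{theorem}
\begin{proof}
Choose a basis $(e_r)$ of $\cQ_m$ that is orthonormal for $|\cdot|_Y$ and orthogonal for $|\cdot|_F$. Put $w_r=2^j|e_r|_F^2>0$. For a pair $(j',j'')$ in \eqref{eq:square} let $\tau=2^{j'-j''}$. The vectors $\iota_{m,j'}e_r$ are orthogonal with squared norms $1+\tau w_r$. The vectors $\iota_{m,j''}e_s$ are orthogonal with squared norms $1+w_s/\tau$. By \eqref{eq:mult}, $B_{2m,j}=WW^*$, where $W$ has the columns
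\[
\frac{\iota_{2m,j}(e_re_s)}{\sqrt{(1+\tau w_r)(1+w_s/\tau)}}\in V_{2m,j},
\]
indexed by $r,s,\tau$. It suffices to write every unit vector $v\in V_{2m,j}$ as $Wc$ with $\|c\|^2\le(nL)^C$, since then $1=v^*Wc\le\|W^*v\|\|c\|$.

Let $v=\iota_{2m,j}p$, so that $|p|_Y\le1$ and $|p|_F\le2^{-j}$. Take $P$ from Lemma~\ref{lem:factor} with $\theta=1/(4L)$, and note that $\Delta^{4\theta}\le2$. Let $z\in A$ and $z'\in A'$ with $A,A'\in\{Y,F\}$. Abbreviate $t_k=t_k^A$ and $t_k'=t_k^{A'}$. The product of the two polydiscs from Lemma~\ref{lem:local}(a) has volume $\prod_k\pi^2(t_kt_k')^2H^{-4}$. On this product,
\[
\Psi^{1+\theta}\le\prod_k\big(4H^4\max(t_k,t_k')^2t_kt_k'\big)^{1+\theta}\le CH^{5d}\prod_k\max(t_k,t_k')^2t_kt_k' .
\]
The mean value inequality, \eqref{eq:factor} and Lemma~\ref{lem:local}(a) at level $2m$ therefore give
\[
\big(g(z)g(z')\big)^{2m/n}|P(z,z')|^2\le(nL)^C\,|p|_A|p|_{A'}\prod_k\frac{\max(t_k,t_k')^2}{t_kt_k'} .
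\]
The last product equals $1$ if $A=A'$ and $\Delta$ otherwise. Write $P=\sum P_{rs}\,e_r\otimes e_s$ and sum over $z,z'$ in each of the four cases. With $\Gamma=(nL)^C$ we obtain
\begin{equation}\label{eq:four}
\sum_{r,s}|P_{rs}|^2(1+w_rw_s)\le\Gamma,\qquad\sum_{r,s}|P_{rs}|^2(w_r+w_s)\le\Gamma\Delta .
\end{equation}

We now remove the factor $\Delta$ by choosing $\tau$ separately for each pair $(r,s)$. The available values are $2^l$ with $|l|\le L$ and $l\equiv j\pmod2$. Let $\tau_*=\sqrt{w_s/w_r}$. If $2^{-L}\le\tau_*\le2^L$, take $\tau$ within a factor two of $\tau_*$. Then $\tau w_r+w_s/\tau\le\frac52\sqrt{w_rw_s}$. If $\tau_*>2^L$, take the largest available $\tau$. Then $\tau w_r\le\sqrt{w_rw_s}$ and $w_s/\tau\le2^{1-L}w_s\le w_s/\Delta$. The case $\tau_*<2^{-L}$ is symmetric. In all cases,
\[
(1+\tau w_r)(1+w_s/\tau)\le3(1+w_rw_s)+(w_r+w_s)/\Delta .
\]
Since $p=\sum P_{rs}e_re_s$, these choices give $v=Wc$, and $\|c\|^2\le4\Gamma$ by \eqref{eq:four}.
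\end{proof}

\subsection{Rounding errors}

\begin{theorem}[Accuracy of the smoothing matrix]\label{thm:smoother}
For every $i\in\Z$, Algorithm~\ref{alg:smoother} computes $S_{2^i}(K_n)$ with error at most $(nL)^{C\log n}\chi\ur$ in the spectral norm, provided this number is at most one. It takes at most $Cn^{2d}L(n^d+L)\log n$ operations.
\end{theorem}
\begin{proof}
Let $B$ be positive semidefinite of rank $(m+1)^d$, with nonzero eigenvalues in $[1/\Gamma,\Gamma]$ and $\Gamma=(nL)^C$. Suppose that a Hermitian approximation of $B$ with error $e$ is given. By backward stability and the $\sin\Theta$ theorem \cite{DK}, $\cR_m(B)$ is then computed with error at most $(nL)^C(e+\ur)$, as long as this number is below one. We apply this to each step.

\emph{Step 1.} For $p=\sum p_\alpha x^\alpha\in\cQ_1$ and $A\in\{Y,F\}$, the norm $|p|_A$ equals $\max_\alpha|p_\alpha|(t^A)^\alpha$ up to a factor $n^C$. The upper bound follows from $|z_k|\le Ht_k^A$ on $A$. For the lower bound, fix $z\in A$ and note that $g(z)^{1/n}\ge1/C$. Lemma~\ref{lem:local}(a) and Cauchy's estimate give $|\partial^\alpha p(z)|(t^A)^\alpha\le n^C|p|_A$, and we re-expand $p$ about the origin. So the $2^d$ singular values of $A_j$ lie in $[n^{-C},n^C]$. The entries of $A_j$ are computed with absolute error $n^C\chi\ur$, including the error in the coordinates of $Y$. These coordinates are not used again.

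\emph{Step 2.} Let $e_m\le1$ be the largest error of a projector at level $m$. The spectral norm is submultiplicative for Hadamard products, so $B_{2m,j}$ has norm at most $L+1$ and is computed with error $3(L+1)e_m+(nL)^C\ur$. Theorem~\ref{thm:gap} gives $e_{2m}\le(nL)^C(e_m+\ur)$.

\emph{Step 3.} The entries of $\Phi_F$ are computed with error $n^C\ur$. By Lemma~\ref{lem:local}(b), so is $\Theta$. The matrix $\Theta\Pi_{n,i}\Theta^*$ has the range \eqref{eq:graph} and nonzero eigenvalues in $[H^{-2},H^2]$.

Altogether there are $\log_2n+2$ stages, which gives the error bound. Each stage has at most $2L+1$ eigendecompositions and $(2L+1)(L+1)$ Hadamard products of order $Cn^d$.
\end{proof}

\section{The complete algorithm}\label{sec:complete}

It remains to bound $L$ in the flat limit and to choose $\sigma$.

\subsection{Very flat Gaussians}
Let $\eps_*=(n\chi)^{-C_1n}$, with a sufficiently large constant $C_1$.

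\begin{lemma}[Rescaling]\label{lem:flat}
Let $a'$ be a positive multiple of $a$, and let all entries of both vectors be at most $\eps_*$. Let $K_n'$ be the truncated kernel matrix for $a'$. For every $\sigma>0$ there is $\sigma'>0$ with $\|S_\sigma(K_n)-S_{\sigma'}(K_n')\|\le\e^{-n}$.
\end{lemma}
\begin{proof}
Write $a=\eps\hat a$ and $a'=\eps'\hat a$ with $\max\hat a_k=1$. By \eqref{eq:mesh} and \eqref{eq:coeff}, the matrix $V=((\hat ay)^\alpha/\sqrt{\alpha!})_{y\in Y,\alpha\in\cA}$ has full column rank and singular values in $[1/\Gamma,\Gamma]$, where $\Gamma=(n\chi)^{Cn}$. With $w_\alpha=\eps^{|\alpha|}/\sigma$, the space \eqref{eq:graph} is the range of
\begin{equation}\label{eq:flatbasis}
\begin{pmatrix}\diag(g|_Y)\,V\diag(\min(1,w_\alpha))\\\diag(\min(1,1/w_\alpha))\end{pmatrix}.
\end{equation}
For each $\alpha$ one of the two minima equals one. So this matrix has smallest singular value at least $1/(2\Gamma)$.

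Choose $l\in\Z$ with $\eps^{1/2}\le\eps^l/\sigma\le\eps^{-1/2}$. Define $\sigma'$ by letting $\eps'^l/\sigma'$ be the point of $[\eps'^{1/2},\eps'^{-1/2}]$ nearest to $\eps^l/\sigma$. For each $\alpha$, the numbers $w_\alpha$ and $w_\alpha'=\eps'^{|\alpha|}/\sigma'$ are then equal, or both at most $\eps_*^{1/2}$, or both at least $\eps_*^{-1/2}$. Both weights $g$ are within $2\eps_*^2$ of one on $Y$. Hence the two matrices \eqref{eq:flatbasis} differ by at most $C\Gamma\eps_*^{1/2}$. The projectors onto their ranges differ by at most $C\Gamma^2\eps_*^{1/2}\le\e^{-n}$.
\end{proof}

If $\max a_k<\eps_*/2$, we multiply $a$ by a power of two so that $\eps_*/2\le\max a_k\le\eps_*$. Otherwise we leave $a$ unchanged. We write $\tilde K$ for the truncated kernel matrix after this step and $\tilde S_\sigma=S_\sigma(\tilde K)$. Lemma~\ref{lem:trunc} and Theorem~\ref{thm:smoother} apply to the new vector $a$. Since $\log\chi\le n$, we now have
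\begin{equation}\label{eq:L}
L\le C\min\big(\log(2+\|E^{-1}\|),\ n\log(n\chi)\big)\le Cn^2,\qquad\lambda_{N+1}(\tilde K)\ge\e^{-Cn^3}.
\end{equation}

\subsection{Automatic detection of $\sigma$}
For $i\in\Z$ put
\[
\gamma_+(i)=\lambda_N(\tilde S_{2^i}-J),\qquad\gamma_-(i)=-\lambda_{N+1}(\tilde S_{2^i}-J).
\]
The first function is nonincreasing and the second nondecreasing. If $\tilde K_{11}$ is invertible, their minimum is the smallest singular value of $\tilde S_{2^i}-J$. We can therefore maximize it by bisection.

\begin{algorithm}[Cardinal functions]\label{alg:main}
Let $Y$ consist of $X$, followed by the evaluation points and $Y_{(d+1)n}$. Pass to principal axes and rescale $a$ as above. Compute every $\tilde S_{2^i}$ that is needed by Algorithm~\ref{alg:smoother}.
\begin{enumerate}
\item Start with $i_\pm=\pm n^4$. While $i_+-i_->1$, let $i=\lfloor(i_-+i_+)/2\rfloor$. Set $i_-=i$ if $\gamma_+(i)\ge\gamma_-(i)$, and $i_+=i$ otherwise.
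\item Choose the $i\in\{i_-,i_+\}$ with the larger value of $\min(\gamma_+(i),\gamma_-(i))$.
\item Invert $\tilde S_{2^i}-J$ by its eigendecomposition and return the lower left block.
\end{enumerate}
\end{algorithm}

\begin{theorem}[Stable Gaussian interpolation]\label{thm:main}
Let $\Omega$ be admissible. Let $X\subset\Omega$ consist of $N$ distinct nodes, let $z_1,\dots,z_N\in\Omega$, and let $E$ be invertible with condition number $\chi$. Let $0<\eta\le1/\kappa$, and let $n$ be a power of two satisfying \eqref{eq:n}. If
\begin{equation}\label{eq:precision}
\ur\le\eta\,\chi^{-1}\,2^{-C\log^2n},
\end{equation}
then Algorithm~\ref{alg:main} returns numbers $\hat\ell_j(z_k)$ with
\[
\max_k\sum_{j=1}^N|\hat\ell_j(z_k)-\ell_j(z_k)|\le\kappa\eta .
\]
It takes at most $Cn^{2d}L(n^d+L)\log^2n$ operations, with $L$ bounded by \eqref{eq:L}.
\end{theorem}
\begin{proof}
Put $\delta=\eta/(C_2M^2)$ with a large constant $C_2$. By Theorem~\ref{thm:smoother}, \eqref{eq:L} and \eqref{eq:precision}, all matrices $\tilde S_{2^i}-J$ and their eigenvalues are computed with error at most $\delta$.

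\emph{A good value of $\sigma$ exists.} Apply Proposition~\ref{prop:block} to $K_Y$. We have $\|U\|^2\le M\Lambda^2$ and $\|K_X^{-1}\|\|\Sigma\|\le\|K_X^{-1}\|\tr\Sigma\le M\kappa$. Moreover $\Sigma\ne0$ by Lemma~\ref{lem:trunc}. For $\sigma_0^4=\|\Sigma\|/\|K_X^{-1}\|$, estimate \eqref{eq:gamma} gives
\[
\gamma(\sigma_0)\ge\gamma_0:=(16M\kappa)^{-1/2}.
\]
Since $\kappa\eta\le1$, we have $\delta\le\gamma_0/100$ when $C_2$ is large.

\emph{Truncation and rescaling.} By \eqref{eq:range} and Lemma~\ref{lem:trunc}, $\sigma_0^2\ge\gamma_0\e^{-n/4}\mu$. So \eqref{eq:Strunc} and Lemma~\ref{lem:flat} provide $\sigma'$ with
\[
\|S_{\sigma_0}(K_Y)-\tilde S_{\sigma'}\|\le M\e^{-3n/4}/\gamma_0+\e^{-n}\le\delta .
\]
The last inequality follows from \eqref{eq:n}. Hence $\tilde S_{\sigma'}-J$ has smallest singular value $\tilde\gamma(\sigma')\ge\gamma_0/2$, and $\tilde K_{11}$ is invertible. Comparing the two inverses \eqref{eq:block}, we find that $\tilde U=\tilde K_{21}\tilde K_{11}^{-1}$ satisfies $\|\tilde U-U\|\le2\delta/\gamma_0^2$.

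\emph{The bisection.} By \eqref{eq:range} and \eqref{eq:L}, $|\log_2\sigma'|\le Cn^3\le n^4-1$. Let $j$ be an integer with $1/2\le4^j/\sigma'^2\le2$. Then $|j|\le n^4$, and $\tilde\gamma(2^j)\ge\gamma_0/8$ by \eqref{eq:gamma}. Consider the final values of $i_\pm$. If $j<i_-$, then $i_-$ has passed the test in step 1, so $\gamma_+(i_-)\ge\gamma_-(i_-)-2\delta$. Therefore
\[
\tilde\gamma(2^j)\le\gamma_-(j)\le\gamma_-(i_-)\le\tilde\gamma(2^{i_-})+2\delta .
\]
The case $j>i_+$ is symmetric, and otherwise $j\in\{i_-,i_+\}$. Step 2 loses at most another $2\delta$. The chosen index thus has $\tilde\gamma(2^i)\ge\gamma_0/8-4\delta\ge\gamma_0/16$.

\emph{The inversion.} The lower left block of $(\tilde S_{2^i}-J)^{-1}$ is $\tilde U$, and step 3 computes it with error at most $C\delta/\gamma_0^2$. The total error in $U$ is at most $CM\kappa\delta$ in the spectral norm. Each row therefore has $\ell^1$ error at most $CM^{3/2}\kappa\delta\le\kappa\eta$.

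Algorithm~\ref{alg:smoother} is called $O(\log n)$ times, which gives the operation count.
\end{proof}

\begin{remark}[The flat limit]
Let $E=\eps E_0$ with $E_0$ fixed, $0<\eps\le N^{1/(2d)}$, $N\ge2$ and $\exp(-N^{1/d})\le\eta\le1/\kappa$. Then we can take $n=O(N^{1/d})$. The interpolant is obtained with error $O(\kappa\eta\max|f_j|)$ from $\log_2(1/\eta)+O(\log^2N)$ bits and $O(N^3\log^2N\log^2(2+1/\eps))$ operations. The implied constants do not depend on $\eps$ or on the nodes.
\end{remark}

\subsection{Automatic selection of the nodes}
For poorly placed nodes $\kappa$ can be very large. The smoothing matrix also tells us where to put good ones. We first recall the greedy deletion of de Hoog \& Mattheij \cite{HM} and check that it tolerates rounding.

\begin{lemma}[Row selection]\label{lem:rows}
Let $Q\in\R^{M\times N}$ have orthonormal columns and be known up to an error $n^C\ur$. If $\ur$ is below a sufficiently large negative power of $n$, then $O(M^3)$ operations select $N$ rows that form a matrix $Q_1$ with $\|Q_1^{-1}\|^2\le2MN$.
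\end{lemma}
\begin{proof}
For the current set $I$ of $r>N$ rows we store $B=Q(Q_I^TQ_I)^{-1}Q^T$, starting from $QQ^T$. Let $B_j$ be its $j$-th column. Deleting row $j$ adds $B_jB_j^T/(1-B_{jj})$ to $B$. We have $\sum_I\|B_j\|^2=\tr B$ and $\sum_I(1-B_{jj})=r-N$. So the minimum over $j\in I$ of
\[
(r-N)\|B_j\|^2-(1-B_{jj})\tr B
\]
is nonpositive. We delete a minimizing row.

Suppose that $\tr B\le2MN$ and that $B$ is known with a small error $e$. For the chosen $j$ the displayed quantity is at most $n^Ce$. Since $\|B_j\|\ge B_{jj}$, this forces $1-B_{jj}\ge1/(16MN)$. The update therefore commits a rounding error $n^C\ur$, and the exact trace grows by a factor at most $1+1/(r-N)+n^Ce$.

Deleting several rows, with coordinate projector $D$, maps $B$ to $B'=B(\Id-DB)^{-1}$. This map has the derivative $Z\mapsto(\Id+B'D)Z(\Id+DB')$, whose norm is at most $n^C$. So each earlier rounding error is amplified by at most $n^C$ in total. By induction $e\le n^C\ur$, and all traces stay below $2N\prod_{r=N+1}^M(1+1/(r-N))\le2MN$. The final trace is the squared Frobenius norm of $Q_1^{-1}$.
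\end{proof}

\begin{theorem}[Well-conditioned nodes]\label{thm:nodes}
Let $\Omega$ be admissible, $E$ invertible and $N\ge1$. Let $n$ and $\ur$ satisfy \eqref{eq:n} and \eqref{eq:precision} with $\eta=1$. Within the operation count of Theorem~\ref{thm:main}, one can compute $N$ distinct nodes $X\subset Y_{(d+1)n}$ with $\kappa\le n^C$. In particular, their Lebesgue constant is at most $n^C$.
\end{theorem}
\begin{proof}
Take $Y=Y_{(d+1)n}$, and compute smoothing matrices and their eigendecompositions with error $\delta=n^{-C_3}$, where $C_3$ is large. The constants $C$ below do not depend on $C_3$.

By \eqref{eq:L}, bisection over $|i|\le n^4$ finds $\sigma=2^i$ such that the computed $\lambda_N(\tilde S_\sigma)$ is at least $1/2$ and the computed $\lambda_N(\tilde S_{2\sigma})$ is less than $1/2$. Then $\lambda_N(\tilde K)\le5\sigma^2$, so $\lambda_N(\tilde S_\sigma)\le5/6$. Moving the computed eigenvalues into $[0,1-\delta]$ defines a symmetric matrix $\hat S$ with $\|\hat S-\tilde S_\sigma\|\le3\delta$ and $1/2\le\lambda_N(\hat S)\le9/10$. Let $Q$ hold its first $N$ eigenvectors. We take for $X$ the points selected by Lemma~\ref{lem:rows} and list them first. Let $Q_2$ consist of the remaining rows.

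The matrix $\hat K=\sigma^2\hat S(\Id-\hat S)^{-1}$ satisfies $S_\sigma(\hat K)=\hat S$ and $\hat K\ge\sigma^2QQ^T$. Thus $\sigma^2\|\hat K_{11}^{-1}\|\le2MN$. Put $G=Q_2Q_1^{-1}$ and $Z=(-G\ \ \Id)$. We have $ZQ=0$, and $\hat K\le9\sigma^2$ on the orthogonal complement of the range of $Q$. In the notation of Proposition~\ref{prop:block}, this gives
\[
\hat\Sigma+(\hat U-G)\hat K_{11}(\hat U-G)^T=Z\hat KZ^T\le n^C\sigma^2\Id .
\]
Hence $\|\hat\Sigma\|\le n^C\sigma^2$ and $\|\hat U\|\le n^C$. By \eqref{eq:gamma}, $\|(\hat S-J)^{-1}\|\le n^C$.

We return to the original kernel. Lemma~\ref{lem:flat}, with the roles of the two vectors exchanged, gives $\sigma_0$ with $\|S_{\sigma_0}(K_n)-\tilde S_\sigma\|\le\e^{-n}$. If there was no rescaling, take $\sigma_0=\sigma$. Then $\lambda_N(S_{\sigma_0}(K_n))\le9/10$, so $\sigma_0^2\ge\e^{-n/4}\mu/9$ by Lemma~\ref{lem:trunc}. By \eqref{eq:Strunc}, $\|S_{\sigma_0}(K_Y)-\hat S\|\le4\delta$. For large $C_3$ it follows that $\|(S_{\sigma_0}(K_Y)-J)^{-1}\|\le n^C$. Thus the blocks belonging to $K_Y$ satisfy
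\begin{equation}\label{eq:discrete}
\|U\|+\sigma_0^2\|K_X^{-1}\|+\|\Sigma\|/\sigma_0^2\le n^C .
\end{equation}

It remains to pass from $Y$ to $\Omega$. Let $f=\sum c_\alpha\varphi_\alpha$, summed over all multi-indices, with $c\in\ell^2$. By Lemma~\ref{lem:trunc}, the terms with $\alpha\notin\cA$ contribute at most $\sigma_0\|c\|$ on $\Omega$. Applying Lemma~\ref{lem:local}(a) to the other terms yields
\[
\max_\Omega|f|\le n^C\big(\max_Y|f|+\sigma_0\|c\|\big).
\]
The function $\ell_j$ has $\|c\|^2=(K_X^{-1})_{jj}$, so \eqref{eq:discrete} gives $\Lambda\le n^C$. The power function at $x$ is the supremum of $|f(x)|$ over $\|c\|\le1$ and $f|_X=0$. On $Y$ it is at most $\|\Sigma\|^{1/2}$, so on $\Omega$ it is at most $n^C\sigma_0$. Together with \eqref{eq:discrete}, this proves $\kappa\le n^C$.
\end{proof}

\section{Conclusion and Outlook}\label{sec:conclusion}

On admissible domains, neither the flatness of the Gaussians nor the number of nodes forces a large loss of digits. For a fixed anisotropy and $\eps\le1$, the loss beyond the condition number $\kappa$ is $O(\log^2N)$ bits at tolerances down to $\exp(-N^{1/d})$. The cost is cubic up to logarithmic factors, and nodes with polynomial $\kappa$ can be found at the same cost.

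The result has limitations. The constants in the exponents are large and depend on the dimension. We have not implemented the algorithm and make no claim about its performance in double precision. The proved amplification of rounding errors is $n^{O(\log n)}$ rather than polynomial. The operation count, unlike the precision, grows with $\log(1/\eps)$ until it reaches the bound in \eqref{eq:L}. It would be interesting to remove these last two losses at cubic cost, and to treat multiquadrics and other analytic kernels.

\end{document}
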